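# Optimal Robust Means for Functional Data When Every Curve Is Contaminated

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cuesta-Albertos and Fraiman left open how to estimate the center of a functional distribution when, besides round-off errors of size $a$ and a fraction $b$ of outliers, every curve may be changed on a set of times of measure $c$. We give an answer for an arbitrary center and symmetric noise. The error is measured in $L^1$ outside a small set of times, an exception which cannot be avoided. Over noise processes with sub-Gaussian smoothness of order $\nu$, and for small $b$ and $c$, the minimax risk is of order

$$n^{-1/2}+a+b+c^{1+\nu}\sqrt{\log(1/c)}.$$

It is attained by trimming each curve impartially in time. The order is the same for a known Brownian, fractional Brownian or Matérn noise, provided that $b+1/n$ is at least a fixed power of $c$. A second estimate is qualitatively robust, for convergence in measure, at every symmetric distribution. At each of them its bias is minimax up to constant factors in the contamination and in the size of the exceptional set. For stationary Gaussian noise whose spectral density is bounded, nonincreasing in $|\xi|$ and $O(|\xi|^{-3})$, the bias caused by a small fixed $c$ can be removed if and only if the process is deterministic.

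## 1. Introduction

A device which records a curve seldom fails during the whole recording. Electricity meters, audience panels and medical monitors fail for a few minutes, each at its own time. Such a sample may contain no clean curve, although nearly all the recorded values are correct.

Most robust estimates of a functional center keep, discard or downweight whole curves. This is the case for the depth-based trimmed means of Fraiman and Muniz [9]. It is also the case for the impartial trimmed means of Gordaliza [10], which Cuesta-Albertos and Fraiman [4] carried over to $L^2[0,1]$. Section 2 of [4] distinguishes three kinds of contamination, to which we attach three sizes:

(a) an error of norm at most $a$ in every curve;

(b) a fraction $b$ of arbitrary curves;

(c) an arbitrary change of every curve on a set of times of measure at most $c$, which may depend on the curve.

It is proved in [4] that the impartial trimmed mean resists (a) and (b) when its population value is unique. A notion of robustness including (c) is also formulated there, and the construction of suitable estimates is left open. Smoothing the curves is no solution, because a sharp peak shared by the whole population has to be preserved.

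In finite dimension, (c) is now called cellwise contamination; see Alqallaf, Van Aelst, Yohai and Zamar [1] and the survey [12]. For curves, there are methods to detect isolated outliers [13], and robust spline estimates with convergence rates for a smooth center [15]. The closest work that we know is by Liu, Park, Rekatsinas and Tzamos [17]. They described adversarial cellwise contamination in $\mathbb R^d$ by a Hamming coupling distance, found the order of the error for Gaussian data lying on a subspace, and proposed repairing the data before estimating. Their gain comes from exact linear relations among the coordinates, and a process such as Brownian motion has none.

We observe $n$ contaminated copies of $\mu+Z$, where $\mu\in L^2[0,1]$ is arbitrary and $Z$ is symmetric. Our results are the following.

1. Over noise processes of smoothness $\nu$ in the sense of (5.1), the minimax price of (c), for small $c$, is of exact order $c^{1+\nu}\sqrt{\log(1/c)}$ (Theorem 5.1). By comparison, estimates computed separately at each time pay at least a multiple of $c$ at every nondegenerate stationary Gaussian noise.

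2. The logarithm is not due to ignorance of the noise distribution. It remains when the noise is known to be, for instance, standard Brownian motion, as long as $b+1/n$ is at least a fixed power of $c$ (Theorem 5.2).

3. One estimate, which does not use the noise distribution, has nearly minimax bias at every symmetric distribution, in the sense of Theorem 3.3.

4. For every Gaussian process, if each curve is disturbed in a bounded number of short intervals, the bias is governed by the Cameron–Martin functions of small support. The bounds match up to a logarithmic factor and constant factors in the parameters (Theorem 4.1). For stationary Gaussian processes with the spectral regularity stated in the abstract, the Kolmogorov–Krein integral decides whether the bias can be removed (Theorem 4.2).

One gap remains in the second result. For a fixed Gaussian distribution, when $b+1/n$ is smaller than every power of $c$, our two bounds differ by the factor $\sqrt{\log(1/c)}$.

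The paper is arranged as follows. Section 2 describes the contamination and the loss. Section 3 defines the first estimate, and Section 4 studies its bias at Gaussian processes. Section 5 gives a computable estimate and the optimal rates, and Section 6 contains examples. The longer proofs are in the Appendix.

## 2. Qualitative robustness and maximum bias

Let $E=L^2[0,1]$, with norm $\|\cdot\|$, and let $\lambda$ be Lebesgue measure. The clean sample is $\mathbf X=(\mu+Z_1,\dots,\mu+Z_n)$. The $Z_i$ are independent with a common distribution $P$ on $E$, and $-Z_i$ also has distribution $P$. We write $P_h$ for the distribution of $Z_1+h$. The letter $K$ denotes positive constants which may change from line to line.

For $f\in E$ put

$$\|f\|_{(c)}=\min_{\lambda(A)\le c}\|f1_{A^{\mathsf c}}\|,\qquad \ell_\eta(f)=\min_{\lambda(B)\le\eta}\int_{B^{\mathsf c}}|f|.$$

Both minima are attained by removing the largest values of $|f|$, and both are continuous in $f$. Moreover,

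$$\|f+g\|_{(c+c')}\le\|f\|_{(c)}+\|g\|_{(c')},\qquad \ell_{\eta+\eta'}(f+g)\le\ell_\eta(f)+\ell_{\eta'}(g).\tag{2.1}$$

**Definition 2.1.** Let $\mathbf e=(a,b,c)$ and $\mathbf x\in E^n$. The neighborhood $\mathcal N_{\mathbf e}(\mathbf x)$ consists of those $\mathbf y\in E^n$ such that $\|y_i-x_i\|_{(c)}\le a$ for all but at most $bn$ indices.

Thus the contamination may depend on the whole sample. The distance $d_{n,c}$ of [4] is the infimum of the $\epsilon$ for which $\mathbf y\in\mathcal N_{(\epsilon,\epsilon,\epsilon)}(\mathbf x)$. Following [2, 4], a sequence $T=(T_n)$ of estimates is *robust* for a metric $D$ if, almost surely,

$$\lim_{\epsilon\downarrow0}\ \limsup_n\ \sup_{\mathbf y\in\mathcal N_{(\epsilon,\epsilon,\epsilon)}(\mathbf X)}D(T_n(\mathbf y),T_n(\mathbf X))=0 .$$

No translation equivariant estimate is robust for the $L^2$ norm, since one tall narrow peak can be added to all the curves. We therefore take $D(f,g)=\int\min(1,|f-g|)$, which metrizes convergence in measure.

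For quantitative statements we use the loss $\ell_\eta$. Since $\ell_\eta(f)\le\|f\|_{(\eta)}$ and $\|f\|_{(2\eta)}\le\eta^{-1/2}\ell_\eta(f)$, for fixed $\eta$ our rates also hold for the trimmed $L^2$ distance of [4].

**Definition 2.2.** $\mathrm{Bias}_\eta(T,P,\mathbf e)$ is the least $s\in[0,\infty]$ such that, for every $\mu\in E$, almost surely,

$$\limsup_n\ \sup_{\mathbf y\in\mathcal N_{\mathbf e}(\mathbf X)}\ell_\eta(T_n(\mathbf y)-\mu)\le s .$$

$\mathrm{Bias}^*_\eta(P,\mathbf e)$ is its infimum over all $T$, which may depend on $P$ and $\mathbf e$. For fixed $n$ we set

$$\mathrm{Risk}_\eta(T_n,P,\mathbf e)=\sup_{\mu\in E}\ \mathbb E\sup_{\mathbf y\in\mathcal N_{\mathbf e}(\mathbf X)}\ell_\eta(T_n(\mathbf y)-\mu),$$

with outer expectation if necessary.

Minimizing the maximum bias is the problem that Huber [11] solved on the line by means of the median.

In Theorem 4.1 we also consider the *block model*. There the set $A$ in the definition of $\|\cdot\|_{(c)}$ must be a union of blocks $((j-1)/N,j/N]$, while the loss is unchanged. Lemma 3.2, for $c$ a multiple of $1/N$, and Theorem 3.3(i) hold in this model with the same proofs.

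## 3. Definition and properties

### 3.1. Hidden shifts

For distributions on $E$, write $Q\sim_{\mathbf e}Q'$ if they have a coupling $(Y,Y')$ with $\Pr(\|Y-Y'\|_{(c)}>a)\le b$. This relation is symmetric. It is preserved by translations and by the reflections $R_mx=2m-x$. By gluing couplings and using (2.1),

$$Q\sim_{\mathbf e}Q'\ \text{ and }\ Q'\sim_{\mathbf e'}Q''\quad\Longrightarrow\quad Q\sim_{\mathbf e+\mathbf e'}Q''.\tag{3.1}$$

**Definition 3.1.** The set of *hidden shifts* of $P$ is $\mathcal S_P(\mathbf e)=\{h\in E: P\sim_{\mathbf e}P_h\}$.

The next lemma is the usual two-point argument; compare [5, 17].

**Lemma 3.2.** *Let $\mathbf e=(a,b,c)$ and $h\in\mathcal S_P(2a,b',2c)$.*

*(i) If $b'=0$ or $b'<2b$, then $\mathrm{Bias}^*_\eta(P,\mathbf e)\ge\ell_{2\eta}(h)/2$.*

*(ii) If $b'\le(b+1/n)/4$, then $\mathrm{Risk}_\eta(T_n,P,\mathbf e)\ge\ell_{2\eta}(h)/4$ for every $T_n$.*

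*Proof.* Independent copies of the coupling give samples $\mathbf x$ and $\mathbf x'$ with centers $0$ and $h$. Call $i$ exceptional if $\|x_i-x_i'\|_{(2c)}>2a$.

Suppose that there are at most $2\lfloor bn\rfloor$ exceptional indices. Split them into two groups of size at most $\lfloor bn\rfloor$, and put $y_i=x_i$ in one group and $y_i=x_i'$ in the other. For any other $i$, split the removed set of times into two parts of measure at most $c$. Put $y_i=x_i$ on one part, $y_i=x_i'$ on the other, and $y_i=(x_i+x_i')/2$ elsewhere. Then $\mathbf y\in\mathcal N_{\mathbf e}(\mathbf x)\cap\mathcal N_{\mathbf e}(\mathbf x')$, and

$$\ell_\eta(T_n(\mathbf y))+\ell_\eta(T_n(\mathbf y)-h)\ge\ell_{2\eta}(h).$$

In case (i), our supposition holds almost surely for all large $n$. In case (ii), it fails with probability at most $nb'/(2\lfloor bn\rfloor+1)\le1/2$. □

Every multiple of $1_{[0,2c]}$ belongs to $\mathcal S_P(0,0,2c)$. Hence bias and risk are infinite when $\eta<c\le1/2$, and an exceptional set of measure of order $c$ is necessary.

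### 3.2. Estimates. Robustness and bias

Fix a continuous path $\epsilon\mapsto\mathbf e(\epsilon)\in[0,\infty)^3$, $\epsilon\ge0$, whose coordinates are strictly increasing and unbounded. It expresses the relative importance of the three contaminations. Given $\mathbf y$ with empirical distribution $Q_n$, let

$$\Delta(\mathbf y,m)=\inf\{\epsilon\ge0: Q_n\sim_{2\mathbf e(\epsilon)}R_mQ_n\}.$$

A *reflection estimate* is any $T_n(\mathbf y)$ which minimizes $\Delta(\mathbf y,\cdot)$ to within $1/n$. Thus we look for the center about which the least trimming makes the sample symmetric. The data decide which curves, and which pieces of each curve, are trimmed.

The function $\Delta$ is upper semicontinuous. A measurable and translation equivariant version is therefore obtained by taking the first admissible $y_1+v_j$, where $(v_j)$ is dense in $E$. On the line, minimizing an asymmetry goes back to Schuster and Narvarte [20]. The bias argument below follows the minimum distance principle of Donoho and Liu [5].

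**Theorem 3.3.** (Robustness and bias) *Let $P$ be any symmetric distribution on $E$, let $T$ be a reflection estimate, and let $0\le\epsilon<\epsilon'$.*

*(i) Almost surely, for all large $n$ and all $\mathbf y\in\mathcal N_{\mathbf e(\epsilon)}(\mathbf X)$, we have $2(T_n(\mathbf y)-\mu)\in\mathcal S_P(4\mathbf e(\epsilon'))$.*

*(ii) For every $\eta$,*

$$\mathrm{Bias}_{2\eta}(T,P,\mathbf e(\epsilon))\le\mathrm{Bias}^*_\eta(P,2\mathbf e(\epsilon')).$$

*(iii) If $\mathbf e(0)=(0,0,0)$, then $T$ is strongly consistent and robust for $D$.*

*Proof.* (i) Take $\epsilon<\epsilon_1<\epsilon'$. Almost surely the empirical distribution $P_n$ of $\mathbf X$ converges weakly to $P_\mu$. By Strassen's theorem [21], $P_n\sim_{(\delta_n,\delta_n,0)}P_\mu$ with $\delta_n\to0$. Hence, for large $n$ and all $\mathbf y$ in the neighborhood, $Q_n\sim_{\mathbf e(\epsilon_1)}P_\mu$.

Since $R_\mu P_\mu=P_\mu$, (3.1) gives $\Delta(\mathbf y,\mu)\le\epsilon_1$. So $m=T_n(\mathbf y)$ satisfies $\Delta(\mathbf y,m)<\epsilon'$ for large $n$, and

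$$P_\mu\ \sim_{\mathbf e(\epsilon')}\ Q_n\ \sim_{2\mathbf e(\epsilon')}\ R_mQ_n\ \sim_{\mathbf e(\epsilon')}\ R_mP_\mu=P_{2m-\mu}.$$

Now apply (3.1) and translate by $-\mu$.

(ii) Use (i) with $\epsilon_1$ in place of $\epsilon'$, and then Lemma 3.2(i) with $h=2(m-\mu)$.

(iii) We have $D(h,0)\le c+\|h\|_{(c)}$. Thus Lemma 7.1, with limit $c=0$, shows that the supremum of $D(h,0)$ over $\mathcal S_P(4\mathbf e(\epsilon'))$ tends to zero with $\epsilon'$. Apply (i) along a sequence $\epsilon'=2\epsilon\downarrow0$. □

No moment, unimodality or uniqueness assumption is needed. We record the following consequence of (i):

$$\mathrm{Bias}_\eta(T,P,\mathbf e(0))\le\tfrac12\lim_{\epsilon\downarrow0}\ \sup\{\ell_\eta(h):h\in\mathcal S_P(4\mathbf e(\epsilon))\}.\tag{3.2}$$

## 4. Identifiability of the center. Gaussian processes

Let $P$ be centered Gaussian. Its Cameron–Martin space $H$ consists of the $u\in E$ for which

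$$|u|_H=\sup\{\langle u,v\rangle: v\in E,\ \mathbb E\langle Z,v\rangle^2\le1\}$$

is finite; see [3]. Define

$$U(c)=\{u\in H:|u|_H\le1,\ \|u\|_{(c)}=0\},\qquad w_\eta(c)=\sup\{\ell_\eta(h):h\in\operatorname{conv}U(c)\}.$$

The elements of $H$ supported in $A$ describe the uncertainty left in a curve which has been observed outside $A$. So $w_\eta(c)$ is an interpolation error, defined through sets fixed in advance. The next theorem compares it with the effect of sets chosen after looking at the curves.

**Theorem 4.1.** *Let $P$ be any centered Gaussian distribution on $E$.*

*(i) In the model of Definition 2.1, and in the block model with $c=k/N$,*

$$\mathrm{Bias}^*_\eta(P,(0,0,2c))\ge\tfrac16\,w_{2\eta}(c).$$

*(ii) In the block model with $c=k/N$, a reflection estimate with $\mathbf e(0)=(0,0,c)$ satisfies*

$$\mathrm{Bias}_{\eta+4c}(T,P,(0,0,c))\le6\sqrt{k\log(N+1)}\;w_\eta(8c).$$

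A disturbance of each curve in one interval of length at most $1/N$ is covered by $k=2$.

We return to arbitrary sets. A stationary Gaussian process on $\mathbb R$ with spectral density $f$ is *deterministic*, that is, determined by its past, exactly when the Kolmogorov–Krein integral

$$J(f)=\int\frac{\log f(\xi)}{1+\xi^2}\,d\xi$$

equals $-\infty$; see [8].

**Theorem 4.2.** (Exact recovery) *Let $P$ be the distribution on $[0,1]$ of a centered stationary Gaussian process. Assume that its spectral density $f$ is bounded, even, and nonincreasing on $[0,\infty)$.*

*(i) If $J(f)>-\infty$, then $\mathrm{Bias}^*_\eta(P,(0,0,c))>0$ for every $c>0$ and $\eta<1/2$.*

*(ii) If $J(f)=-\infty$ and $f(\xi)=O(|\xi|^{-3})$, then for $c<1/8$ and $\eta>4c$, a reflection estimate with $\mathbf e(0)=(0,0,c)$ has $\mathrm{Bias}_\eta(T,P,(0,0,c))=0$.*

In (ii) the contamination does not decrease with $n$, the center has no regularity, and the estimate does not use $f$.

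## 5. Computational problems. Optimal rates

We have no efficient algorithm for the reflection estimate, and its guarantees are asymptotic. For smooth noise there is a simple alternative with optimal risk at every sample size.

Let $\nu,L>0$. For an interval $I\subset[0,1]$, let $\Pi_IZ$ be the least squares approximation to $Z$ on $I$ by a polynomial of degree at most $\lceil\nu\rceil$. We denote by $\mathcal P(\nu,L)$ the class of symmetric distributions with $\mathbb E\|Z\|^2\le L^2$ and

$$\mathbb E\exp\left(\frac{|Z(t)-\Pi_IZ(t)|^2}{L^2\lambda(I)^{2\nu}}\right)\le2\quad\text{for every }I\text{ and almost every }t\in I.\tag{5.1}$$

This condition concerns only the noise.

Fix an integer $r\ge\nu$ and put $\kappa=(r+1)^2$. Write $\operatorname{av}_I$ for the average over $I$. An expansion in Legendre polynomials shows that the projection onto the polynomials of any given degree up to $r$ has a kernel bounded by $\kappa$ with respect to $\operatorname{av}_I$. Hence

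$$\sup_I|\pi|\le\kappa\operatorname{av}_I|\pi|\qquad\text{if }\deg\pi\le r.\tag{5.2}$$

It also follows, by convexity, that up to a constant factor in $L$ it is enough to check (5.1) with any random polynomial of degree at most $\lceil\nu\rceil$ in place of $\Pi_IZ$.

Given $0<c\le1/(8\kappa)$, divide $[0,1]$ into $\lfloor1/(8\kappa c)\rfloor$ equal *windows*. Their length lies between $8\kappa c$ and $16\kappa c$. The estimate $\hat m_n$ is computed as follows.

(1) For every pair $i,j$, and in every window, fit to $y_i-y_j$ a polynomial of degree at most $r$ by least absolute deviations. Call the resulting piecewise polynomial $\pi_{ij}$.

(2) Predict the $i$-th curve by $\hat y_i(t)=\operatorname{median}_j\{y_j(t)+\pi_{ij}(t)\}$.

(3) Let $C_i$ be a set of measure $5c$ on which $|y_i-\hat y_i|$ takes its largest values. Put $\tilde y_i=\hat y_i$ on $C_i$, and $\tilde y_i=y_i$ elsewhere.

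(4) Let $\hat m_n(t)$ be the mean of $\tilde y_1(t),\dots,\tilde y_n(t)$ after deleting the $\lfloor n/4\rfloor$ largest and the $\lfloor n/4\rfloor$ smallest values.

Only differences of curves are smoothed. Therefore $\hat m_n$ is translation equivariant, and common peaks are preserved. The procedure uses $c$ and $r$, but not $a$, $b$, $L$ or the exact value of $\nu$. The general plan of predicting cells and replacing those which deviate appears in [19] and [17].

Put

$$\psi_n(\mathbf e)=n^{-1/2}+a+b+c^{1+\nu}\sqrt{\log(1/c)}.$$

**Theorem 5.1.** (Minimax risk) *There is $K=K(\nu,r,L)$ such that, for all $n\ge1$, $a\ge0$, $0\le b\le1/8$, $0<c\le1/(8\kappa)$ and $4c\le\eta\le1/4$,*

$$\frac{\psi_n(\mathbf e)}K\le\inf_{T_n}\sup_{P\in\mathcal P(\nu,L)}\mathrm{Risk}_\eta(T_n,P,\mathbf e)\le\sup_{P\in\mathcal P(\nu,L)}\mathrm{Risk}_\eta(\hat m_n,P,\mathbf e)\le K\psi_n(\mathbf e).$$

The next theorem gives the lower bound at a single, known Gaussian distribution. We write $\hat u(\xi)=\int u(t)\exp(-it\xi)\,dt$.

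**Theorem 5.2.** (Known Gaussian noise) *Let $P$ be centered Gaussian. Assume that, for some $\nu>0$ and $L_1<\infty$,*

$$|u|_H^2\le L_1\int(1+\xi^2)^{\nu+1/2}|\hat u(\xi)|^2\,d\xi\qquad\text{for all }u\in C_c^\infty(0,1).\tag{5.3}$$

*For every $q>0$ there are $K,c_0>0$ with the following property. If $0<c\le c_0$, $b\le1/8$, $\eta\le1/4$ and $b+1/n\ge c^q$, then every $T_n$ satisfies*

$$\mathrm{Risk}_\eta(T_n,P,\mathbf e)\ge\psi_n(\mathbf e)/K.$$

*Without the condition $b+1/n\ge c^q$, the risk is still at least $(n^{-1/2}+a+b+c^{1+\nu})/K$.*

The mechanism is the following. A step of height of order $c^\nu\sqrt{\log(1/c)}$, placed at a random time, cannot be distinguished from the noise. Moving it by a distance $c$ changes the curve only in a short interval. After $1/c$ such moves, the whole curve has been raised by the height of the step. One move should then be able to hide a shift $c$ times that height.

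**Corollary 5.3.** *Let $P\in\mathcal P(\nu,L)$ be Gaussian and satisfy (5.3). Fix $0<\eta\le1/4$, and let $a=b=0$ and $0<c_n\to0$. The center can be estimated with risk $O(n^{-1/2})$ if and only if*

$$c_n=O\big((n\log n)^{-1/(2+2\nu)}\big).$$

*Proof.* The condition is equivalent to $c_n^{1+\nu}\sqrt{\log(1/c_n)}=O(n^{-1/2})$, so it is sufficient by Theorem 5.1. Conversely, if the risk is $O(n^{-1/2})$, the last assertion of Theorem 5.2 gives $1/n\ge c_n^{3+2\nu}$ for large $n$. The first assertion then applies. □

## 6. Some examples

**Example 6.1.** Fractional Brownian motion with Hurst index $\nu$ satisfies (5.1): take as polynomial its value at an endpoint of $I$. Its spectral representation and the Cauchy–Schwarz inequality give (5.3). In particular, for Brownian motion the root-$n$ rate survives exactly when $c_n=O((n\log n)^{-1/3})$.

**Example 6.2.** For a stationary process with spectral density $f$, the Cauchy–Schwarz inequality gives

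$$\big|\,u|_{[0,1]}\big|_H^2\le K\int|\hat u|^2/f.\tag{6.1}$$

So (5.3) holds for the Matérn processes, whose density is of order $(1+\xi^2)^{-\nu-1/2}$. To check (5.1) on an interval of length $l$, use the Taylor polynomial of the part of $Z$ with frequencies $|\xi|\le1/l$. The residual is Gaussian, with variance at most

$$\int\min(1,|l\xi|^{2\lceil\nu\rceil+2})f(\xi)\,d\xi\le Kl^{2\nu}.$$

For $f(\xi)=\exp(-|\xi|^\alpha)$, Theorem 4.2 shows that the bias can be removed if and only if $\alpha\ge1$.

**Example 6.3.** Suppose that $T_n(\mathbf y)(t)$ is a measurable function of $t,y_1(t),\dots,y_n(t)$, as is the pointwise median. Let $Z$ be Gaussian with variance one at every time, and put $N=\lceil1/c\rceil$ and $\delta=1/N$. There are distributions $G_0,G_1$ on the line such that

$$(1-\delta)\,\mathrm N(0,1)+\delta G_0=(1-\delta)\,\mathrm N(\delta,1)+\delta G_1 .$$

Replace each curve, on an independent uniformly chosen block, by a constant drawn from $G_0$ if $\mu=0$ and from $G_1$ if $\mu=\delta$. At each time the data have the same distribution in both cases. So, in one of the cases, the set where the error is at least $\delta/2$ has expected measure at least $1/2$. For $\eta\le1/4$ the risk is then at least $\delta/8\ge c/16$, however smooth the noise is.

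## 7. Appendix

**Lemma 7.1.** *Let $h_m\in\mathcal S_P(a_m,b_m,c_m)$, where $(a_m,b_m,c_m)\to(0,0,c)$. Assume that $P$ is concentrated on a linear subspace of $E$ in which no nonzero function has support of measure at most $2c$. Then $\|h_m\|_{(c_m)}\to0$.*

For $c=0$ the assumption holds with the subspace $E$.

*Proof.* There are $Z_m,Z_m'$, both with distribution $P$, such that $W_m=Z_m-Z_m'$ satisfies $\|W_m+h_m\|_{(c_m)}\le a_m$ with probability at least $1-b_m$. The pairs are tight. It is therefore enough to consider a subsequence converging in distribution to some $(Z,Z')$. Put $W=Z-Z'$, and let a star denote an independent copy.

By (2.1), $\|W_m-W_m^*\|_{(2c_m)}\le2a_m$ with probability at least $1-2b_m$. The portmanteau theorem gives $\|W-W^*\|_{(2c+\epsilon)}=0$ almost surely, for every $\epsilon>0$. By the assumption, $W=W^*$, so $W$ is constant. No probability is invariant under a nonzero translation, and hence $W=0$. Thus $\|W_m\|\to0$ in probability, which proves the lemma. □

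The Gaussian lower bounds use the following reduction. Let $u_1,\dots,u_N\in H$ have supports of measure at most $c$. Let $V$ be their span, with the inner product of $H$. Then $Z=G+Z^\perp$, where $G$ is standard normal in $V$ and independent of $Z^\perp$. A coupling of $G+h$ with a copy of $G$ gives a coupling of $P_h$ with $P$, by using the same $Z^\perp$ twice.

Write $\gamma_v$ for the distribution of $G+v$, and $\gamma=\gamma_0$. For $F\subset V$ put

$$F_1=\bigcup_j(F+\mathbb Ru_j),\qquad F_{k+1}=(F_k)_1 .$$

The relation "$x-y$ is a combination of at most $k$ of the $u_j$" is closed. By Strassen's theorem [21, Theorem 11], if $\gamma_h(F)\le\gamma(F_k)+b'$ for every open $F$, then $\gamma_h$ and $\gamma$ have a coupling which satisfies this relation with probability at least $1-b'$. Consequently, for $h\in V$,

$$\gamma_h(F)\le\gamma(F_k)+b'\ \text{ for all open }F\quad\Longrightarrow\quad h\in\mathcal S_P(0,b',kc).\tag{7.1}$$

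**Proposition 7.2.** *If $3h\in\operatorname{conv}U(c)$, then $h\in\mathcal S_P(0,0,4c)$.*

*Proof.* Write $h=\sum p_ju_j$, a convex combination with $|u_j|_H\le1/3$ and $\|u_j\|_{(c)}=0$. Let $F\subset V$ be open, and put $S=F_3\setminus F_1$. This set is $\sigma$-compact, and $S_1\subset F_4\setminus F$.

Consider the integral of $\langle u_j,x-th\rangle$ over $F_2$ under $\gamma_{th}$, conditionally on a line parallel to $u_j$. It vanishes unless the line meets both $F_2$ and its complement. In that case it is at most $|u_j|_H$, and the whole line is contained in $S$. Therefore

$$\frac d{dt}\gamma_{th}(F_2)=\sum_jp_j\int_{F_2}\langle u_j,x-th\rangle\,d\gamma_{th}(x)\le\frac13\gamma_{th}(S).\tag{7.2}$$

Let $\omega=\gamma\wedge\gamma_h$, and let $S^+$ be the part of $S$ where $\langle h,x\rangle\ge|h|_H^2/2$. For $0\le t\le1$, convexity of the exponential gives

$$\frac{d\gamma_{th}}{d\gamma}\le\sum_jp_j\exp(t\langle u_j,x\rangle)\le\exp(1/18)\sum_jp_j\frac{d\gamma_{tu_j}}{d\gamma}.$$

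Now $\gamma_{tu_j}(S^+)=\gamma(S^+-tu_j)$. The set $S^+-tu_j$ lies in $S_1$, and on it $d\gamma_h/d\gamma\ge\exp(-1/9)$. Hence

$$\gamma_{th}(S^+)\le\exp(1/6)\,\omega(S_1).$$

The reflection $x\mapsto h-x$ exchanges $\gamma$ and $\gamma_h$, and gives the same bound for $S\setminus S^+$. Since $\frac23\exp(1/6)<1$, integration of (7.2) yields

$$\gamma_h(F_2)-\gamma(F_2)\le\omega(S_1)\le\gamma_h(F_2\setminus F)+\gamma(F_4\setminus F_2).$$

That is, $\gamma_h(F)\le\gamma(F_4)$, and (7.1) applies. □

**Proof of Theorem 4.1.** Part (i) follows from Proposition 7.2 and Lemma 3.2(i).

For (ii) we use (3.2). In the block model, increasing $4c$ by less than $1/N$ has no effect. So let $h_m\in\mathcal S_P(a_m,b_m,4c)$ with $a_m,b_m\to0$. It is enough to bound $\ell_{\eta+4c}(h_m)$ along a subsequence.

Take $Z_m,Z_m',W_m$ as in Lemma 7.1, and let $A_m$ be a set attaining $\|W_m+h_m\|_{(4c)}$. It takes at most $(N+1)^{4k}$ values. By tightness and Skorohod's representation, and passing to subsequences, we may assume that almost surely $(Z_m,Z_m',A_m)\to(Z,Z',A)$ and

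$$\|(W+h_m)1_{A^{\mathsf c}}\|\to0,\qquad W=Z-Z'.$$

For each $B$ with $p_B=\Pr(A=B)>0$, put $g_B=-\mathbb E[W\mid A=B]$. On the event $A=B$, the restriction of $-W$ to $B^{\mathsf c}$ is the nonrandom limit of $h_m$. Thus $h_m\to g_B$ in $L^2(B^{\mathsf c})$. In particular, $g_B-g_{B'}$ is supported in $B\cup B'$. Also $\sum p_Bg_B=0$.

For a standard normal variable, Jensen's inequality bounds the conditional mean on an event of probability $p$ by $\sqrt{2\log(1/p)}$. Applied to the linear functionals of $Z$ and $Z'$, this gives

$$|g_B|_H\le2\sqrt{2\log(1/p_B)}.$$

Let $B_0$ be a most probable value of $A$. Then $g_{B_0}=\sum_Bp_B(g_{B_0}-g_B)$, and

$$\sum_Bp_B|g_{B_0}-g_B|_H\le4\sum_Bp_B\sqrt{2\log(1/p_B)}\le4\sqrt{8k\log(N+1)}.$$

So $g_{B_0}$ belongs to $12\sqrt{k\log(N+1)}\operatorname{conv}U(8c)$. Finally, $\limsup\ell_{\eta+4c}(h_m)\le\ell_\eta(g_{B_0})$ by (2.1). □

**Proof of Theorem 4.2.** (i) We use Ingham's construction [14]. The function $g=\log(f(0)/f)$ is finite, nondecreasing and unbounded on $[0,\infty)$. Let $\xi_j=\inf\{\xi\ge1:g(\xi)\ge j\}$. Then

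$$\sum_{j\ge1}\frac1{\xi_j}\le\int_1^\infty\frac{g(\xi)}{\xi^2}\,d\xi<\infty .$$

Let $u$ be the density of a sum of independent uniform variables on $[-3/\xi_j,3/\xi_j]$, $j\ge j_0$. For large $j_0$ its support has length at most $c/2$. Each factor of $\hat u(\xi)$ with $\xi_j\le|\xi|$ has modulus at most $1/3$, so $|\hat u|\le Kf$.

Thus $u$ is continuous and, by (6.1), the restrictions of all its translates belong to $H$. A suitable finite average of these translates is positive throughout $[0,1]$. Hence $w_{2\eta}(c/2)>0$, and Theorem 4.1(i) applies.

(ii) We use Beurling's theorem [16, Chapter VII.B]: if $\varphi\in L^1(\mathbb R)$ satisfies

$$\int_1^\infty\frac1{s^2}\log\Big(\int_s^\infty|\varphi|\Big)ds=-\infty,$$

and its Fourier transform vanishes on a set of positive measure, then $\varphi=0$.

Choose a nonzero Schwartz function $\chi$ with $\hat\chi$ even, nonnegative and supported in $[-1,1]$. Then $\chi>0$ on $[0,1]$. Put $F(\xi)=f((|\xi|-1)_+)^{1/8}$.

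Let $\mathcal V$ be the linear space of those $x\in E$ for which $\chi x$ agrees on $[0,1]$ with the inverse Fourier transform of some $\varphi$ with $\int|\varphi|/F<\infty$. Here $\varphi$ must vanish where $F$ does. Such a $\varphi$ is integrable and satisfies $\int_s^\infty|\varphi|\le K_\varphi F(s)$. Since $J(f)=-\infty$, Beurling's theorem shows that no nonzero element of $\mathcal V$ vanishes on a set of positive measure.

For the process on the whole line, $\varphi=\widehat{\chi Z}$ satisfies $\mathbb E|\varphi(\xi)|^2\le KF(\xi)^8$. Therefore

$$\mathbb E\int|\varphi|/F\le K\int F^3<\infty,$$

and $P$ is concentrated on $\mathcal V$. As $8c<1$, the result follows from (3.2) and Lemma 7.1, with $4c$ in place of $c$. □

The next lemma is a polynomial form of Logan's phenomenon; see [6].

**Lemma 7.3.** *Let $g=\pi+\zeta$ on $I\setminus A$, where $\deg\pi\le r$, $A\subset I$ and $\lambda(A)\le\lambda(I)/(4\kappa)$. Every least absolute deviations fit $\hat\pi$ to $g$ on $I$, of degree at most $r$, satisfies*

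$$\sup_I|\hat\pi-\pi|\le4\kappa\operatorname{av}_I|\zeta|.$$

*Proof.* Put $v=\hat\pi-\pi$. By (5.2), $\int_A|v|\le\frac14\int_I|v|$. Hence

$$0\ge\int_I\big(|g-\hat\pi|-|g-\pi|\big)\ge\int_{I\setminus A}(|v|-2|\zeta|)-\int_A|v|\ge\frac12\int_I|v|-2\int_I|\zeta|.$$

Apply (5.2) again. □

In each window $I$, define $\zeta_i=Z_i-\Pi_IZ_i$ and, for any function $g$,

$$g^\sharp=|g|+4\kappa\operatorname{av}_I|g|.$$

For $g\ge0$, let $M(g)=\sup\{\int_Cg:\lambda(C)\le6c\}$. The functional $M$ is monotone and subadditive.

**Proposition 7.4.** *Let $b\le1/8$ and $\mathbf y\in\mathcal N_{\mathbf e}(\mathbf X)$, and put $\mathcal G=\{i:\|y_i-X_i\|_{(c)}\le a\}$. There is a set $B$ with $\lambda(B)\le4c$ such that*

$$\frac1n\sum_{i\in\mathcal G}\int_{B^{\mathsf c}}|\tilde y_i-X_i|\le Ka+\frac{18}n\sum_{i=1}^nM(\zeta_i^\sharp),$$

*where $K$ depends only on $r$.*

*Proof.* For $i\in\mathcal G$, write $y_i=X_i+\varepsilon_i$ outside a set $A_i$, with $\lambda(A_i)\le c$ and $\|\varepsilon_i\|\le a$. Let $B$ be the set of times which belong to more than $n/4$ of these sets. Then $\lambda(B)\le4c$. Put

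$$s_i=\zeta_i^\sharp+\varepsilon_i^\sharp,\qquad\bar s=\frac1n\sum_{j\in\mathcal G}s_j .$$

Let $i,j\in\mathcal G$. The center cancels in $y_i-y_j$, and $\lambda(A_i\cup A_j)\le2c\le\lambda(I)/(4\kappa)$. Lemma 7.3, with $\pi=\Pi_IZ_i-\Pi_IZ_j$, gives

$$|y_j+\pi_{ij}-X_i|\le s_i+s_j\qquad\text{outside }A_j .$$

If $t\notin B$, at least $5n/8$ indices $j\in\mathcal G$ have $t\notin A_j$. Fewer than $n/8$ have $s_j(t)>8\bar s(t)$. The median in step (2) therefore satisfies

$$|\hat y_i-X_i|\le g_i:=s_i+8\bar s\qquad\text{outside }B.$$

Next, $\lambda(C_i\setminus(A_i\cup B))\ge c-\lambda(A_i\cap C_i)\ge\lambda(A_i\setminus C_i)$. Since $C_i$ carries the largest residuals,

$$\int_{A_i\setminus C_i}|y_i-\hat y_i|\le\int_{C_i\setminus(A_i\cup B)}|y_i-\hat y_i|\le\int_{C_i}(g_i+|\varepsilon_i|).$$

Splitting $B^{\mathsf c}$ according to $C_i$, $A_i\setminus C_i$ and the rest, we obtain

$$\int_{B^{\mathsf c}}|\tilde y_i-X_i|\le2\int_{A_i\cup C_i}g_i+a\le2M(s_i)+16M(\bar s)+a.$$

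Sum over $i\in\mathcal G$, and use subadditivity and $M(\varepsilon_i^\sharp)\le(1+4\kappa)a$. □

**Lemma 7.5.** *Let $P$ be centered Gaussian, and let $h\in H$ equal one on $[1/8,7/8]$. For $\eta\le1/4$, every $T_n$ has risk at least $(n^{-1/2}+a+b)/K$, where $K$ depends only on $|h|_H$.*

*Proof.* We have $\ell_{2\eta}(h)\ge1/4$. The constant function $2a$ belongs to $\mathcal S_P(2a,0,0)$. The total variation distance between $P$ and $P_{\delta h}$ is at most $\delta|h|_H/2$, so $bh/(2|h|_H)\in\mathcal S_P(0,b/4,0)$. Lemma 3.2(ii) gives the terms $a$ and $b$.

For $\delta=1/(|h|_H\sqrt n)$, clean samples with centers $0$ and $\delta h$ can be coupled so that they coincide with probability at least $1/2$. Together with (2.1), this gives the term $n^{-1/2}$. □

From now on, $\phi$ is a fixed smooth nondecreasing function which equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

**Proof of Theorem 5.1.** *Upper bound.* Let $\mathrm{TM}$ be the trimmed mean of step (4), and put $m=\lfloor n/4\rfloor$. It is odd and translation equivariant, and

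$$|\mathrm{TM}(z)-\mathrm{TM}(z')|\le\frac2n\sum_i|z_i-z_i'|.\tag{7.3}$$

Suppose that $z'$ differs from $z$ in $k$ coordinates, where $1\le k\le bn$. Then $z'_{(i)}\le z_{(i+k)}$ and $m-k+1>n/8$. Therefore

$$\mathrm{TM}(z')-\mathrm{TM}(z)\le\frac{2k}n\big(z_{(n-m+k)}-z_{(m+1)}\big)\le\frac{24b}n\sum_i|z_i|.$$

The same bound holds for the opposite difference.

Starting from $(Z_i(t))_i$, replace first the coordinates outside $\mathcal G$, and then those in $\mathcal G$, by $\tilde y_i(t)-\mu(t)$. Proposition 7.4 gives, for every $\mathbf y\in\mathcal N_{\mathbf e}(\mathbf X)$,

$$\ell_{4c}(\hat m_n-\mu)\le\int_0^1|\mathrm{TM}(Z_1(t),\dots,Z_n(t))|\,dt+\frac{24b}n\sum_i\|Z_i\|+Ka+\frac{36}n\sum_iM(\zeta_i^\sharp).$$

By symmetry, the trimmed mean inside the integral has expectation zero. By (7.3) and the Efron–Stein inequality, its variance is at most $4\mathbb EZ(t)^2/n$. So the first two terms have total expectation at most $2Ln^{-1/2}+24Lb$.

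For the last term, put $\tau=(1+4\kappa)L(16\kappa c)^\nu$. By (5.1) and convexity, $\mathbb E\exp(\zeta_i^\sharp(t)^2/\tau^2)\le2$. Jensen's inequality on a set of measure $6c$ then gives

$$\mathbb E\exp\left(\frac{M(\zeta_i^\sharp)^2}{(6c\tau)^2}\right)\le\frac1{6c}\,\mathbb E\int_0^1\exp\left(\frac{\zeta_i^\sharp(t)^2}{\tau^2}\right)dt\le\frac1c .$$

Hence $\mathbb EM(\zeta_i^\sharp)\le6c\tau\sqrt{\log(1/c)}$, which completes the upper bound.

*Lower bound.* The process which is constant in time, with a $\mathrm N(0,L^2)$ value, belongs to $\mathcal P(\nu,L)$. Lemma 7.5 thus gives the first three terms.

For the fourth, let $g$ be the smooth function of period one with $g(t)=t-\phi(t/c)$ on $[0,1]$. It has slope one outside $[0,c]+\mathbb Z$. Let $\Theta$ be uniform on $[0,1]$, and let $\sigma$ be an independent symmetric sign. For a small $\theta=\theta(\nu,L)>0$, set $\rho=\theta c^\nu\sqrt{\log(1/c)}$ and

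$$Z(t)=\sigma\rho\,g(t-\Theta),\qquad Z'(t)=\sigma\rho\,g(t-\Theta+\sigma c).$$

These processes have the same symmetric distribution $P$. Moreover, $Z'=Z+\rho c$ outside a set of measure $2c$. By Lemma 3.2(ii), the risk at $P$ is at least $\rho c/8$.

It remains to show that $P\in\mathcal P(\nu,L)$. We have $\|Z\|^2\le\theta^2/\nu$. On an interval of length $l$, the function $Z$ is linear except on an event of probability at most $l+c$. On that event, use the zero polynomial if $l\ge c$ and a Taylor polynomial if $l<c$. The squared residual divided by $l^{2\nu}$ is at most

$$K\theta^2\log(1/c)\min\{1,(c/l)^{2\nu}\}.$$

If $l>\sqrt c$, this is at most $K\theta^2/\nu$. If $l\le\sqrt c$ and $\theta$ is small, the corresponding exponential moment is at most $1+2\sqrt c\,c^{-1/4}\le2$, because $c\le1/32$. So (5.1) holds for $\theta$ small enough. □

**Proof of Theorem 5.2.** Fix a smooth function $h$ which is supported in $[1/16,15/16]$ and equals one on $[1/8,7/8]$. By Lemma 7.5, only the terms in $c$ need proof.

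Let $N=\lceil4/c\rceil$, which we may assume large. Define the steps

$$v_j(t)=h(t)\,\phi(j-Nt),\qquad j=0,\dots,N.$$

Then $v_0=0$ and $v_N=h$. Each $u_j=v_j-v_{j-1}$ is supported in an interval of length $2/N\le c/2$. We use the reduction (7.1) with these $u_j$.

*Step 1. Norms of the steps.* Put $\beta=\min(\nu,1/2)$. We claim that, for some $K_0$ independent of $N$,

$$|v_j|_H\le K_0N^\nu,\qquad\Big|\sum_j\alpha_jv_j\Big|_H\le K_0N^{\nu+1/2-\beta}\Big(\sum_j\alpha_j^2\Big)^{1/2}.\tag{7.4}$$

The $L^1$ norm of $v_j$ is bounded, and that of $v_j^{(m)}$ is $O(N^{m-1})$ for $m\ge1$. So

$$|\hat v_j(\xi)|\le K\min(1,|\xi|^{-1},N^{m-1}|\xi|^{-m}).$$

Taking $m>\nu+1$ and using (5.3) gives the first bound.

For the second, assume that $\sum\alpha_j^2=1$. The function $\sum\alpha_j\phi(j-Nt)$ is bounded by $\sqrt{N+1}$, and the derivatives of its terms have essentially disjoint supports. Hence the Sobolev norm of order $m$ of $\sum\alpha_jv_j$ is $O(N^{m-1/2})$ for every integer $m\ge1$. By Hölder's inequality the same holds for real $m\ge1$. Take $m=\max(1,\nu+1/2)$ and use (5.3).

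Since $h=\sum u_j$, the first bound shows that $h/(2K_0N^{1+\nu})\in\operatorname{conv}U(c/2)$. Proposition 7.2 and Lemma 3.2(ii) now prove the last assertion of the theorem.

*Step 2. A step at a random place cannot be detected.* Averaging likelihood ratios over locations is a familiar device in nonparametric testing; see [7]. Here we need a version with an arbitrarily small polynomial error.

Fix an integer $k\ge2$ with $k\beta/3\ge q+1$, and put

$$\vartheta=\sqrt{\beta k^{-1}\log N},\qquad\rho=\vartheta K_0^{-1}N^{-\nu}.$$

For $0\le s\le\rho$, let

$$\Lambda_j=\frac{d\gamma_{sv_j}}{d\gamma},\qquad\Lambda=\frac1{N+1}\sum_{j=0}^N\Lambda_j .$$

In $L^k(\gamma)$ we have $\|\Lambda_j\|_k\le\exp(k\vartheta^2/2)=N^{\beta/2}$. Since $\nabla\Lambda_j=s\Lambda_jv_j$, (7.4) gives

$$|\nabla\Lambda|\le\vartheta N^{-\beta}\Big(\frac1{N+1}\sum_j\Lambda_j^2\Big)^{1/2},\qquad\text{so}\qquad\|\nabla\Lambda\|_k\le\vartheta N^{-\beta/2}.$$

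The Gaussian Poincaré inequality in $L^k$ [18, Theorem 2.2] states that $\|\Lambda-\int\Lambda\,d\gamma\|_k\le K\sqrt k\,\|\nabla\Lambda\|_k$, with an absolute constant $K$. Thus $\|\Lambda-1\|_k\le N^{-\beta/3}$ for large $N$. As $\Lambda\le2+|\Lambda-1|^k$, every Borel set $S\subset V$ satisfies

$$\sum_{j=0}^N\gamma_{sv_j}(S)\le(N+1)\big(2\gamma(S)+N^{-k\beta/3}\big).\tag{7.5}$$

*Step 3. Moving the step.* Let $F$ be open, and put $S=F_1\setminus F$ and $g(s)=\gamma_{sh}(F)$. Consecutive steps differ by one of the $u_j$. So, if $|i-j|=1$,

$$\gamma_{sv_i}(F)\le\gamma_{sv_j}(F_1)=\gamma_{sv_j}(F)+\gamma_{sv_j}(S).$$

Adding these inequalities in either direction and using (7.5), we get

$$\sup_{0\le s\le\rho}|g(s)-g(0)|\le(N+1)\big(2\gamma(S)+N^{-k\beta/3}\big).\tag{7.6}$$

*Step 4. From $N$ moves to one.* Differentiation of the Gaussian density gives $|g^{(k)}|\le\sqrt{k!}\,|h|_H^k$, whatever $F$ is. By Taylor's formula and the equivalence of norms on polynomials of degree less than $k$, there is $C_k\ge1$ such that

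$$\sup_{[0,\rho]}|g'|\le C_k\Big(\rho^{-1}\sup_{[0,\rho]}|g-g(0)|+\rho^{k-1}\sup|g^{(k)}|\Big).$$

Put $\delta=\rho/(2C_k(N+1))$. By (7.6),

$$g(\delta)-g(0)\le\gamma(S)+N^{-k\beta/3}+\sqrt{k!}\,(\rho|h|_H)^k .$$

For large $N$, the last two terms add up to at most $2N^{-k\beta/3}\le c^q/4$. We have proved that

$$\gamma_{\delta h}(F)\le\gamma(F_1)+c^q/4\qquad\text{for every open }F.$$

By (7.1), $\delta h\in\mathcal S_P(0,c^q/4,c)$. Since $c^q\le b+1/n$, Lemma 3.2(ii) bounds the risk from below by $\delta/16$. Finally, $\delta\ge K^{-1}c^{1+\nu}\sqrt{\log(1/c)}$. □
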